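# A Short Proof of Efficient LDA Topic Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Almanza, Chierichetti, Panconesi and Vattani that $p$-separable topics can be reconstructed in linear time from two-word documents generated by symmetric LDA. We condition on the first word of a document and measure errors on a scale that depends only on the second. A single estimate then finds the anchor words, bounds the error of the output, and removes duplicates. The proof uses only the first two Dirichlet moments and a Chernoff bound. It also lowers the number of documents by a factor of $K$, the number of topics.

## 1 Introduction

In Latent Dirichlet Allocation, or LDA (Blei *et al.*, 2003), a topic is a probability distribution over a vocabulary of $m$ words. Each document draws its words from its own random mixture of $K$ hidden topics. We consider the symmetric model, in which the mixing weights have a Dirichlet distribution with a single known parameter $\alpha$. The problem is to recover the topics from the documents.

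Arora *et al.* (2012) gave a polynomial-time algorithm for *$p$-separable* topics. This means that each topic has an *anchor word*, which has probability at least $p$ in that topic and zero in the others. For symmetric LDA, the main theorem of Almanza *et al.* (2018, Theorem 10) gives much better bounds. For $\delta\le 1/48$, a corpus of

$$
n=\Theta\!\left(\frac{K^2\max\{1,(K\alpha)^2\}}{\delta^2p^2}\,\ln m\right) \tag{1}
$$

two-word documents suffices to recover all topics within $\ell_\infty$ error $\delta$, with probability $1-o(1)$ and in time $O(n)$.

Their proof, the only one we know of, rests on nine auxiliary statements. After estimating word and pair probabilities (their Lemma 3), it has three stages.

1. It reduces LDA to a single-topic model. The reduction involves a subtraction, and a cancellation analysis shows that relative accuracy survives for documents that repeat one word (their Theorems 2 and 4 and a supplementary lemma).
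2. It detects approximate anchors by comparing norms and bounding the perturbation of a ratio of estimates (their Lemma 5, Theorem 6 and Lemma 7).
3. It analyzes a second ratio, defined on pairs of words, and uses it to merge the approximate anchors into $K$ clusters (their Theorem 8 and Corollary 9).

Relative accuracy is what makes these stages need separate treatment. It cannot survive the subtraction for all pairs, since the true difference may be zero. We ask for a different kind of accuracy. To each frequent word $w$ we attach a mixture of topics $R_w$, its *profile*. We measure the error in $R_w(v)$ against the largest probability that any topic gives to $v$, with a floor of $p/4$. This has three consequences.

* **No cancellation analysis is needed.** Once the first words are fixed, the estimated profile is a linear combination of two sample means. The scale dominates both expectations, so the triangle inequality suffices.
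* **No ratios or norms need to be compared.** The anchor test is a linear inequality in the estimates. It is sound because an average is at most a maximum.
* **No separate clustering analysis is needed.** On this scale, a reconstructed topic is accurate enough to recognize its own approximate anchors. The bound on the output error therefore also removes the duplicates.

The resulting Theorem 5 contains the theorem of Almanza *et al.*, with $K$ in place of the leading $K^2$ in (1).

Our contribution is this analysis, and the ingredients of the algorithm are known. The frequency cutoff, the anchor statistic and the formula for the output are those of Almanza *et al.* (2018), and our duplicate test is equivalent to thresholding their pair statistic. The moment identity behind Lemma 2 appears in Anandkumar *et al.* (2012); for longer documents see Chierichetti *et al.* (2018) and Do *et al.* (2025). Arora *et al.* (2013) view the conditional distribution of the second word as a convex combination of those of the anchors. Choosing representatives greedily appears in Ding *et al.* (2013). It also appears, for network models, in Mao *et al.* (2017), who detect pure nodes by bounding a normalized norm in terms of the largest membership weight. We use no result of these papers as a black box.

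Notation is fixed in § 2. Profiles are defined and estimated in § 3, and § 4 gives the algorithm and the main theorem. All proofs are in Appendix A.

## 2 Preliminaries

Let $\mathcal V=\{1,\dots,m\}$ with $m\ge2$, and let $T_1,\dots,T_K$ be $p$-separable topics on $\mathcal V$, where $0<p\le1$. A document $(X,Y)$ is generated by drawing $\theta\sim\mathrm{Dirichlet}(\alpha,\dots,\alpha)$ and then drawing $X$ and $Y$ independently from $\sum_k\theta_kT_k$. A corpus consists of $n$ independent documents. We write

$$
\beta=K\alpha+1,\qquad s(v)=\sum_{k}T_k(v),\qquad c(v)=\max\{p/4,\,T_1(v),\dots,T_K(v)\}.
$$

The quantity $c(v)$ is our error scale. Note that $c(v)\le1$ and $s(v)\le Kc(v)$.

As in Almanza *et al.* (2018), the algorithm is given $K,\alpha,p$ and $\delta$. Arithmetic operations and accesses to arrays indexed by words take unit time. Since $m$ may exceed $n$, each topic is output as a list of its nonzero entries.

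We use two standard facts. The first is the formula for the Dirichlet moments:

$$
\mathbf E[\theta_k]=\frac1K,\qquad \mathbf E[\theta_j\theta_k]=\frac{\alpha+\mathbf 1_{j=k}}{K\beta}. \tag{2}
$$

The second is a Chernoff bound. If $\widetilde f$ is the mean of $N$ independent Bernoulli variables, each with expectation $f$, then for every $b\ge f$ and $0<\eta\le1$,

$$
\Pr\bigl[\,|\widetilde f-f|>\eta b\,\bigr]\le 2e^{-Nb\eta^2/3}. \tag{3}
$$

This follows by putting $t=\eta b$ in Bernstein's inequality $\Pr[|\widetilde f-f|>t]\le2\exp\bigl(-Nt^2/(2f+2t/3)\bigr)$ (Boucheron *et al.*, 2013, Chapter 2).

## 3 From LDA to Word Profiles

The profile of a word weights each topic by how likely it is to have produced that word.

**Definition 1.** *The profile of a word $w$ with $s(w)>0$ is the distribution*

$$
R_w=\sum_{k}\frac{T_k(w)}{s(w)}\,T_k .
$$

In particular, the profile of an anchor word is its topic. The first lemma expresses profiles through observable quantities.

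**Lemma 2** (Profile Identity). *For every word $w$ we have $\Pr[X=w]=s(w)/K$. If $s(w)>0$ and $Q_w(v)=\Pr[Y=v\mid X=w]$, then*

$$
R_w(v)=\beta\,Q_w(v)-\alpha\,s(v).
$$

Let $n_w$ be the number of documents that begin with $w$, and let $n_{wv}$ be the number equal to $(w,v)$. Replacing probabilities by frequencies, we define

$$
\widetilde s(v)=\frac{Kn_v}{n},\qquad W=\{w:\widetilde s(w)\ge p/2\},\qquad
\widetilde R_w(v)=\beta\,\frac{n_{wv}}{n_w}-\alpha\,\widetilde s(v)\quad(w\in W). \tag{4}
$$

The next lemma is all that we need to know about the corpus. Part (b) applies to every word $v$, however rare.

**Lemma 3** (Profile Approximation). *Let $0<\epsilon\le1$. With probability at least*

$$
1-3m^2\exp\!\left(-\frac{n\epsilon^2p^2}{96K\beta^2}\right),
$$

*the set $W$ contains all anchor words, and every $w\in W$ satisfies*

(a) *$c(w)\le s(w)$ and $|\widetilde s(w)-s(w)|\le\epsilon\,s(w)$;*

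(b) *$|\widetilde R_w(v)-R_w(v)|\le\epsilon\,c(v)$ for all $v\in\mathcal V$.*

## 4 A Robust Algorithm for Topic Reconstruction

With exact data, reconstruction is immediate. An anchor word $w$ satisfies $R_w(w)=s(w)$. Conversely, $R_w(w)$ is an average of the numbers $T_k(w)$ and $s(w)$ is their sum, so equality forces $w$ to occur in only one topic. That topic is $R_w$. If $v$ is another such word, then $R_w(v)$ equals $s(v)$ when the two words have the same topic, and zero otherwise.

The same reasoning works for the estimates. Call $w\in W$ a *candidate* if

$$
\widetilde R_w(w)\ge(1-2\epsilon)\,\widetilde s(w), \tag{5}
$$

and let $k(w)$ be an index that maximizes $T_k(w)$.

**Lemma 4** (Candidates). *Suppose that $\epsilon\le1/20$ and that the event of Lemma 3 occurs. Then:*

(a) *Every anchor word is a candidate.*

(b) *If $w$ is a candidate, then $|\widetilde R_w(v)-T_{k(w)}(v)|\le5\epsilon\,c(v)$ for all $v\in\mathcal V$.*

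(c) *If $w$ and $v$ are candidates, then $\widetilde R_w(v)\ge\widetilde s(v)/2$ if and only if $k(v)=k(w)$.*

It remains to pick a candidate, keep its profile, discard the candidates of the same topic, and repeat.

**Theorem 5** (Main Result). *Let $T_1,\dots,T_K$ be $p$-separable topics, and let $\alpha>0$, $0<\delta\le1/2$ and $0<\gamma<1$. Given a corpus of*

$$
n\ \ge\ 10^4\cdot\frac{K(K\alpha+1)^2}{\delta^2p^2}\,\ln\frac{3m^2}{\gamma}
$$

*two-word documents, Algorithm 1 runs in time $O(n)$. With probability at least $1-\gamma$, it returns exactly $K$ probability distributions, which can be numbered $\widetilde T_1,\dots,\widetilde T_K$ so that $|\widetilde T_k-T_k|_\infty\le\delta$ for every $k$.*

---

**Algorithm 1** Reconstruction from profiles.

**Require:** $K,\alpha,p,\delta$ and a corpus of two-word documents.

1. Set $\epsilon=\delta/10$. Group the documents by first word, and find the candidates using (4) and (5).
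2. While candidates remain, pick any one of them, $w$. Keep $\widetilde R_w$, and discard every candidate $v$ with $\widetilde R_w(v)\ge\widetilde s(v)/2$. (By (5), this includes $w$.)
3. In each kept vector, replace the negative entries by zero. Then lower each positive entry in turn by the minimum of $5\epsilon$, its value, and the amount by which the current sum exceeds $1$. Return the resulting vectors.

---

The vectors kept in step 2 are already within $\delta/2$ of the topics. Step 3 serves only to turn them into probability distributions.

To recover the theorem of Almanza *et al.*, take $\gamma=1/m$. Since $(K\alpha+1)^2\le4\max\{1,(K\alpha)^2\}$ and $\ln(3m^3)\le5\ln m$, any

$$
n\ \ge\ 2\cdot10^5\cdot\frac{K\max\{1,(K\alpha)^2\}}{\delta^2p^2}\,\ln m
$$

gives success probability at least $1-1/m$. With $K$ times as many documents, as in (1), we may take $\gamma=m^{-K}$.

## A Proofs

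### A.1 Proof of Lemma 2

By (2), $\Pr[X=w]=s(w)/K$ and

$$
\Pr[X=w,\,Y=v]=\sum_{j,k}\mathbf E[\theta_j\theta_k]\,T_j(w)T_k(v)=\frac{s(w)}{K}\cdot\frac{\alpha s(v)+R_w(v)}{\beta}.
$$

Dividing by $\Pr[X=w]$ gives the identity. ∎

### A.2 Proof of Lemma 3

Put $\eta=\epsilon/(2\beta)$, and consider the inequalities

$$
|\widetilde s(v)-s(v)|\le\eta\max\{s(v),p/4\}\qquad(v\in\mathcal V), \tag{6}
$$

$$
|n_{wv}/n_w-Q_w(v)|\le\eta\,c(v)\qquad(w\in W,\ v\in\mathcal V). \tag{7}
$$

For (6), apply (3) to $n_v/n$, with $N=n$ and $b=\max\{s(v),p/4\}/K$.

For (7), condition on the first words of all documents. This fixes $W$ and the counts $n_w$. The words that follow a given $w\in W$ are then $n_w\ge np/(2K)$ independent samples from $Q_w$. By Lemma 2, $Q_w(v)=(R_w(v)+\alpha s(v))/\beta\le c(v)$, so (3) applies with $N=n_w$ and $b=c(v)$.

In both cases $Nb\ge np^2/(8K)$. There are at most $m+m^2\le 3m^2/2$ inequalities, so they all hold except with probability at most $3m^2\exp\bigl(-np^2\eta^2/(24K)\bigr)$. This is the stated bound. Assume now that they hold.

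By (6), an anchor word has $\widetilde s\ge(1-\eta)p\ge p/2$, while a word with $s<p/4$ has $\widetilde s<p/2$. Hence $W$ contains the anchors, and $s\ge p/4$ on $W$. Together with (6), this gives (a). Finally, Lemma 2, (6) and (7) give

$$
|\widetilde R_w(v)-R_w(v)|\le\beta\eta\,c(v)+\alpha\eta\,Kc(v)\le\epsilon\,c(v),
$$

which is (b). ∎

### A.3 Proof of Lemma 4

(a) An anchor word $w$ lies in $W$ and has $R_w(w)=s(w)$. By Lemma 3,

$$
\widetilde R_w(w)\ge(1-\epsilon)s(w)\ge(1-2\epsilon)(1+\epsilon)s(w)\ge(1-2\epsilon)\widetilde s(w).
$$

(b) Let $w$ be a candidate. Since $R_w(w)$ is an average of the numbers $T_k(w)$, Lemma 3 and (5) give

$$
T_{k(w)}(w)\ge R_w(w)\ge(1-2\epsilon)(1-\epsilon)s(w)-\epsilon s(w)\ge(1-4\epsilon)s(w). \tag{8}
$$

So the topics other than $T_{k(w)}$ have total weight at most $4\epsilon$ in the mixture $R_w$. All the numbers $T_k(v)$ lie in $[0,c(v)]$, and therefore $|R_w(v)-T_{k(w)}(v)|\le4\epsilon\,c(v)$. Adding the error in Lemma 3(b) proves the claim.

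(c) By (8) applied to $v$, the number $T_{k(w)}(v)$ is at least $(1-4\epsilon)s(v)$ if $k(w)=k(v)$, and at most $4\epsilon\,s(v)$ otherwise. By (b) and $c(v)\le s(v)$, the estimate $\widetilde R_w(v)$ is at least $(1-9\epsilon)s(v)$ in the first case and at most $9\epsilon\,s(v)$ in the second. The threshold $\widetilde s(v)/2$ is within $\epsilon s(v)/2$ of $s(v)/2$. Since $19\epsilon<1$, it lies strictly between these two values. ∎

### A.4 Proof of Theorem 5

*Correctness.* We have $\epsilon=\delta/10\le1/20$. By the choice of $n$, the event of Lemma 3 has probability at least $1-\gamma$. Assume that it occurs. By Lemma 4(a), every topic has a candidate. By Lemma 4(c), each round of step 2 discards exactly the candidates of one topic. Hence there are $K$ rounds, one for each topic. By Lemma 4(b), the vector $\widetilde R_w$ kept in a round is within $5\epsilon$ of its topic $T=T_{k(w)}$ in every entry.

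*Rounding.* The entries of $\widetilde R_w$ sum to $\beta-\alpha K=1$, so the sum is at least $1$ once the negative entries are removed. If it still exceeded $1$ at the end of step 3, every entry would equal $\max\{\widetilde R_w(v)-5\epsilon,0\}\le T(v)$, which is impossible. The result is therefore a probability distribution. Its entry at $v$ lies between $\widetilde R_w(v)-5\epsilon$ and $\max\{\widetilde R_w(v),0\}$, so it is within $10\epsilon=\delta$ of $T(v)$.

*Running time.* We use only array cells indexed by words that occur in the corpus, and one pass initializes them. Step 1 needs only the counts $n_w$ and $n_{ww}$, so it takes time $O(n)$. Steps 2 and 3 need only the positive entries of $\widetilde R_w$, and by (4) such an entry requires $n_{wv}>0$. A picked word $w$ is therefore handled in time $O(n_w)$ by scanning its own documents. No word is picked twice and $\sum_wn_w=n$, so the total time is $O(n)$. ∎
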